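# Technical Note: Approximation Schemes for Capacitated Assortment Optimization with Nested and Interval Consideration Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider assortment optimization with one space constraint when each customer restricts attention to a consideration set and chooses within it under the multinomial logit model. All customer types share the same preference weights, including that of the no purchase option. For $n$ products and nested consideration sets, Feldman and Topaloglu (2018) give a fully polynomial time approximation scheme (FPTAS) whose running time is of order $n^4/\epsilon^3$ times three logarithms of the numerical data. We reduce the running time to $O(n^3\log^4(n/\epsilon)/\epsilon^2)$ operations, which is strongly polynomial. We also extend the $1-\epsilon$ guarantee to consideration sets that are arbitrary intervals, in polynomial time for each fixed $\epsilon$. The earlier guarantees for this case have logarithmic factors and allow no space constraint. Lastly, we show that interval consideration sets admit no FPTAS unless P = NP.

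## 1 Introduction

Customers often screen products before comparing them. A shopper ignores what exceeds her budget, and a traveler ignores flights outside a window of departure times. Screening complicates the choice of an assortment, because a product that earns revenue from one group of customers may divert another group from a more profitable purchase. The difficulty of resolving this conflict depends on how the consideration sets of the groups overlap.

Feldman and Topaloglu (2018) study this problem under the multinomial logit model with a limit on space. Their main theorem covers nested consideration sets. It obtains a $1-\epsilon$ fraction of the optimal expected revenue in
$$O\big(n^4\log(nR_{\max})\log(nV_{\max})\log(nR_{\max}V_{\max}/\lambda_{\min})/\epsilon^3\big)$$
operations. Here, $R_{\max}$ is the largest product of a revenue and a preference weight, $V_{\max}$ is the largest preference weight, and $\lambda_{\min}$ is the smallest arrival probability. For interval consideration sets without a space limit, they obtain approximation factors of $O(\log n)$ and $O(\log\log(r_{\max}/r_{\min}))$, where $r_{\max}$ and $r_{\min}$ are the extreme revenues. They leave three questions open: whether their scheme can be made strongly polynomial, whether intervals admit an FPTAS, and how to handle intervals under a space limit.

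**Main Contributions.** We answer all three questions when the preference weights, including that of the no purchase option, are common to the customer types.

- For nested consideration sets and a space limit, we give an FPTAS that runs in $O(n^3\log^4(n/\epsilon)/\epsilon^2)$ operations (Theorem 9). This removes the dependence on the numerical data and saves a factor of $n/\epsilon$, up to logarithms.
- For interval consideration sets and a space limit, we give a polynomial time approximation scheme (PTAS), with running time $n^{O(1/\epsilon^{11})}\log(2V_{\max}/V_{\min})$, where $V_{\min}$ is the smallest preference weight (Theorem 7). The number of customer types and the lengths of the intervals are unrestricted.
- For interval consideration sets, there is no FPTAS unless P = NP, even without a space limit (Theorem 1).

Both schemes are deterministic and respect the space limit exactly. The large exponent makes the PTAS a theoretical result. Feldman and Topaloglu (2018) remark that their FPTAS also allows the no purchase weight to vary by type, and we do not treat that variant.

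**Multinomial Logit Model with Interval Consideration Sets.** Suppose that the products are sorted by an attribute such as price. One cutoff per customer gives nested consideration sets, whereas two cutoffs give intervals. With nested sets, a few running sums summarize past decisions. With intervals, the revenue of a product depends on the offered weight at many different distances from it, which is too much information to store. Our main structural result is that $O(\log n)$ bits of this information suffice for fixed $\epsilon$. If the sales that need more information carried substantial revenue, then a random subset of the optimal assortment would outperform that assortment.

**Literature Review.** Talluri and van Ryzin (2004) solve the uncapacitated problem with one customer type. For mixtures of multinomial logit models, Désir et al. (2022) give a scheme that is exponential in the number of types. Aouad et al. (2019) and Aouad et al. (2021) study structured consideration sets, including intervals, when customers follow rankings. Aouad and Segev (2021) give a PTAS for assigning products to display positions, which induce nested consideration sets. Akchen et al. (2026) give a PTAS for a model of size substitution with type-dependent weights, provided that each customer considers only a constant number of adjacent sizes. For the two problems that we study, the best earlier guarantees known to us are those of Feldman and Topaloglu (2018).

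We borrow several techniques. Randomly shifted hierarchies are due to Arora (1998), and they have recently been applied to interval graphs by Ahmadzadeh and Alimi (2026) and DeHaan and Lee (2026). Bansal et al. (2006) use step function profiles in a recursion over intervals, and Chekuri and Khanna (2005) enumerate guesses that have $O(\log n)$-bit descriptions. Aouad et al. (2018) use random assortments to shield a product from its competitors. Indexing minimum space by rounded revenue goes back to Ibarra and Kim (1975). Our FPTAS uses the running sums of Feldman and Topaloglu (2018), but replaces their grid with an approximate convex hull, in the spirit of Dudley (1974) and Agarwal et al. (2004).

**Organization.** Section 2 states the problem and the hardness result. Section 3 builds a dynamic program for intervals, Section 4 shows that its value is nearly optimal, and Section 5 derives the PTAS. Section 6, which is independent of Sections 3–5, gives the FPTAS for nested sets. Section 7 concludes.

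## 2 Assortment Problem and Computational Complexity

The set of products is $N=\{1,\dots,n\}$ with $n\ge2$. Product $j$ has revenue $r_j>0$, preference weight $v_j>0$ and space consumption $c_j\ge0$. The no purchase option has weight $v_0>0$. We let $V_{\max}$ and $V_{\min}$ be the largest and smallest of $v_0,\dots,v_n$. We put $p_j=r_jv_j$ and write $p(S)$, $v(S)$ and $c(S)$ for sums over $S\subseteq N$. An assortment $S$ is feasible if $c(S)\le C$. After deleting products that do not fit, every singleton is feasible.

For integers $a\le b$, let $(a,b]=\{a+1,\dots,b\}$. Customer type $k$ arrives with probability $\lambda_k\ge0$ and has the consideration set $N_k=(a_k,b_k]$, where $0\le a_k<b_k\le n$. Merging identical types leaves at most $n^2$ of them. In the nested case, the types are $k=1,\dots,n$ and $N_k=(0,k]$. The problem is
$$z^*=\max_{S\subseteq N:\ c(S)\le C}\mathrm{Rev}(S),\qquad \mathrm{Rev}(S)=\sum_k\lambda_k\,\frac{p(S\cap N_k)}{v_0+v(S\cap N_k)}.\tag{1}$$
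Let $z_0=\max_j\mathrm{Rev}(\{j\})$. A product earns the most when offered alone, so $0<z_0\le z^*\le nz_0$. Running times count arithmetic operations and comparisons. All numbers that we use have polynomial encoding length.

**Computational Complexity.** The first theorem separates intervals from nested sets. Its proof, a reduction from graph coloring, is in Appendix A.

**Theorem 1** *Unless P = NP, problem (1) with interval consideration sets has no FPTAS, even when there is no space limit and every revenue is 1 or 2.*

We therefore look for a PTAS.

## 3 Dynamic Programming Formulation

The development has three steps. In this section, we define a dynamic program that lays out the products on a line and assigns a credit to each offered product. In Section 4, we show that it can collect a total credit close to $z^*$. In Section 5, we show that the total credit is nearly a lower bound on the expected revenue.

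Fix $\epsilon\in(0,1)$ and set
$$B=\lceil16/\epsilon\rceil,\qquad L=\lceil\log_2n\rceil+1,\qquad K=168B^6L.$$
Scale all preference weights so that $v_0=B$. The *level* of a number $u>0$ is the integer $\ell$ with $B^{\ell+1}\le u<B^{\ell+2}$. Let $\ell_j$ be the level of $v_j$, let $\ell_{\min}=\min_{j\in N}\ell_j$, and let $t\ge0$ be the level of $v_0+v(N)$. We write $\ell^+=\max\{\ell,0\}$.

We call $0,1,\dots,n$ *points*, and think of product $j$ as lying between points $j-1$ and $j$. A *layout* assigns positions $0\le W_0\le\dots\le W_n$ to the points. If $W_j-W_{j-1}\ge v_j$ for every offered product, then $W_{b_k}-W_{a_k}$ bounds the offered weight in $N_k$. The dynamic program chooses the base $B$ digits of the positions, starting from the most significant. It retains three digits at a time, along with upper bounds on distances that we call profiles.

**Profiles.** Consider the binary tree with root $(0,n]$, in which a node $(s,s']$ with $s'-s\ge2$ has the *split point* $e=\lfloor(s+s')/2\rfloor$ and the children $(s,e]$ and $(e,s']$. The tree has $L$ depths. Each point other than $0$ and $n$ is the split point of exactly one node. Let
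$$\Omega_\ell=\{qB^h:\ q,h\in\mathbb Z,\ \ 2\le q\le B^2+2,\ \ \ell^+\le h\le\ell^++K\}.$$
A function $f:\{0,\dots,n\}\to\Omega_\ell\cup\{\infty\}$ is a *profile at level $\ell$* if there is a set $\mathcal U$ of at most $2K$ nodes, closed under taking ancestors, with the following property. For each $\omega\in\Omega_\ell$, the set $\{i:f(i)\le\omega\}$ is either empty or consists of consecutive points, and each of its two ends is $0$, $n$ or the split point of a node in $\mathcal U$.

**States.** A *state at level $\ell$* is a triple $\sigma=(Q,\pi,f)$ consisting of:

- a nonempty set $Q$ of consecutive points;
- a nondecreasing labeling $\pi:Q\to\{0,\dots,B^3-1\}$;
- a profile $f_x$ at level $\ell$ for each $x\in Q$, such that points with equal labels have equal profiles.

The intended meaning of $f_x(i)$ is an upper bound on $|W_i-W_x|$. A *root state* has level $t+1$, contains all points, and has all profiles identically infinite.

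The *parts* of $\sigma$ are the nonempty sets $Q_d=\{x\in Q:\lfloor\pi(x)/B^2\rfloor=d\}$. A state $(Q_d,\pi',f')$ at level $\ell-1$ is a *successor* for the part $Q_d$ if, for all $x\in Q_d$ and all points $i$,
$$\lfloor\pi'(x)/B\rfloor=\pi(x)-dB^2,\tag{2}$$
$$f'_x(i)\ge f_x(i)\quad\text{or}\quad\Big[\,i\in Q_d\ \text{ and }\ f'_x(i)\ge\big(|\pi'(i)-\pi'(x)|+1\big)B^{\ell-1}\Big].\tag{3}$$
Condition (2) drops one digit and appends another. Condition (3) requires each distance bound to be inherited or justified by the current digits.

Product $j$ is *admissible* in a state $\sigma$ at level $\ell$ if $\ell_j=\ell$, both $j-1$ and $j$ are in $Q$, and $(\pi(j)-\pi(j-1)+1)B^\ell\ge v_j$. Its *credit* is then
$$\gamma_j(\sigma)=\sum_{k:\,j\in N_k}\frac{\lambda_kp_j}{v_0+f_j(a_k)+f_j(b_k)}.$$

A *plan* starts from a root state and recursively picks one successor for each part, down to level $\ell_{\min}$. It also picks a set of admissible products to offer in each of its states. The states of a plan at any one level partition the points, so no product is offered twice. The credit of the plan is the total credit of its offered products.

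We measure credits in units of $\Delta=z_0/(Bn)$. For $R\in\{0,\dots,Bn^2\}$, the least space needed to collect $R$ or more rounded units from $\sigma$ and its descendants satisfies
$$\Theta(\sigma,R)=\min\Big\{c(X)+\sum_d\Theta(\sigma_d,R_d)\ :\ \sum_{j\in X}\Big\lfloor\frac{\gamma_j(\sigma)}{\Delta}\Big\rfloor+\sum_dR_d\ge R\Big\}.\tag{4}$$
The minimum is over sets $X$ of products admissible in $\sigma$, successors $\sigma_d$ for the parts of $\sigma$, and $R_d\in\{0,\dots,Bn^2\}$. At level $\ell_{\min}$, the sums over $d$ are absent. An empty minimum is infinite.

The following lemma, proved in Appendix B, bounds the size of the dynamic program.

**Lemma 2** *There are $n^{O(B^{11})}$ states at each level, and they can be listed in $n^{O(B^{11})}$ operations.*

## 4 Estimating the Optimal Expected Revenue

We now construct a plan with large credit from an optimal assortment $S^*$. The construction is used only in the analysis.

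Let $D_k=v_0+v(S^*\cap N_k)$ and let $h_k$ be the level of $D_k$. A *pair* $(k,j)$ consists of a type $k$ and a product $j\in S^*\cap N_k$. Its *share* is $\lambda_kp_j/D_k$. The shares sum to $z^*$, and every pair satisfies $\ell_j^+\le h_k\le t$.

**Shifted Layout.** For $\theta\in[0,B^{t+3})$, let
$$W_x=\theta+v(S^*\cap(0,x]),\qquad w_\ell(x)=\lfloor W_x/B^\ell\rfloor.$$
At level $\ell$, the *cell* of point $x$ is $A_\ell(x)=\{i:w_{\ell+3}(i)=w_{\ell+3}(x)\}$, and its *label* is $w_\ell(x)\bmod B^3$. Cells grow with the level, and at level $t+1$ there is only one.

Point $x$ is *central* at level $\ell$ if its label lies between $B^2+1$ and $B^3-B^2-2$. In that case, $A_\ell(x)$ contains every $i$ with $|w_\ell(i)-w_\ell(x)|\le B^2+1$. In particular, it contains every $i$ with $|W_i-W_x|\le B^{\ell+2}$.

A pair $(k,j)$ is *safe* if point $j$ is central at both levels $\ell_j$ and $h_k$. For uniformly random $\theta$, each label at a level $\ell\le t$ is uniform, so a pair is unsafe with probability at most $4(B^2+1)/B^3\le6/B$. We fix a $\theta$ for which the unsafe pairs have total share at most $6z^*/B$.

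**Cost of Remembering.** The weight of a node $J=(s,s']$ is $\nu(J)=W_{s'}-W_s$. The node *touches* a cell if one of the points $s,\dots,s'$ is in the cell. Nodes of equal depth are disjoint, which gives the following observation.

> (O) Among the nodes of one depth that touch a cell at level $h$, all but at most two have both $s$ and $s'$ in the cell, and those that do have total weight less than $B^{h+3}$.

For $0\le h\le t$, let $\mathcal H_h(x)$ be the set of nodes that touch $A_h(x)$ and have weight greater than $B^h$. This set is closed under taking ancestors, and $|\mathcal H_h(x)|\le(B^3+2)L$ by (O). Define
$$\mu_h(x)=1+\big|\{J\in\mathcal H_h(x):\nu(J)\le B^{h+1}\}\big|,\qquad \Phi_h(x)=\sum_{g=h}^t\mu_g(x),\qquad \phi_j=\Phi_{\ell_j^+}(j).$$
Note that $\Phi_h(x)$ depends on $x$ only through $A_h(x)$. The difference $\phi_j-\Phi_h(j)$ measures the memory needed to carry information from level $h$ down to product $j$. The next lemma shows that this difference is small on average over a consideration set, when products are weighted by their preference weights.

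**Lemma 3** *Let $(k,j)$ be safe and put $h=h_k$. Then $\phi_i\ge\Phi_h(j)$ for all $i\in S^*\cap N_k$, and*
$$\sum_{i\in S^*\cap N_k}v_i\,\big(\phi_i-\Phi_h(j)\big)\le7B^5LD_k.$$

*Proof.* Throughout, $i$ ranges over $S^*\cap N_k$. Since $|W_i-W_j|\le D_k<B^{h+2}$ and $j$ is central at level $h$, we have $A_h(i)=A_h(j)$. Hence
$$\phi_i-\Phi_h(j)=\sum_{g=\ell_i^+}^{h-1}\mu_g(i)\ge0.$$
We bound the contributions of the two terms of $\mu_g(i)$ separately.

The constant term contributes $\sum_iv_i(h-\ell_i^+)$. The definition of levels gives $h-\ell_i^+\le1+\log_B(D_k/v_i)$. The numbers $v_i/D_k$, together with $v_0/D_k$, form a distribution on at most $n+1$ outcomes, whose entropy is at most $\log_2(n+1)\le L$. This contribution is therefore at most $2LD_k$.

For the other term, fix a node $J=(s,s']$. It can be counted only at the level $g$ with $B^g<\nu(J)\le B^{g+1}$. If it is counted for product $i$, then it touches $A_g(i)$, and $v_i<B^{g+2}$ because $\ell_i\le g$. Thus
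$$[W_{i-1},W_i]\subseteq[\,W_s-B^{g+3}-B^{g+2},\ W_{s'}+B^{g+3}\,].$$
The segments on the left have lengths $v_i$ and disjoint interiors. So the products for which $J$ is counted have total weight at most $\nu(J)+2B^{g+3}+B^{g+2}\le3B^3\nu(J)$.

Every counted node touches $A_h(j)$ and has weight at most $B^h$. By (O), these nodes have total weight at most $L(B^{h+3}+2B^h)\le2B^2LD_k$. The second contribution is thus at most $6B^5LD_k$, and adding the two bounds proves the lemma. □

Lemma 3 averages by preference weight, whereas we need a statement about revenue. A product with little weight may account for most of the revenue from a type. Call a safe pair $(k,j)$ *deep* if $\phi_j-\Phi_{h_k}(j)>K$. The next proposition is the key step, and it uses the optimality of $S^*$ to show that deep pairs can be ignored.

**Proposition 4** *The deep pairs have total share at most $z^*/B$.*

*Proof.* Assign each $i\in S^*$ to the class $\lfloor2\phi_i/K\rfloor$. Keep each class independently with probability $1/2$, and let $S'\subseteq S^*$ be the set of kept products. Since $S'$ is feasible, $\mathbb E[\mathrm{Rev}(S')]\le z^*$.

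Fix a deep pair $(k,j)$, and put $h=h_k$ and $u=\lfloor2\Phi_h(j)/K\rfloor$. The class of $j$ is at least $u+2$. With probability $1/8$, this class is kept while classes $u$ and $u+1$ are dropped. On this event, every $i\in S'\cap N_k$ has $\phi_i-\Phi_h(j)>K/2$, so Lemma 3 yields
$$v(S'\cap N_k)\le\frac{14B^5LD_k}{K}=\frac{D_k}{12B}.$$

The no purchase weight is small as well. We have $K<\phi_j-\Phi_h(j)\le h(B^3+3)L$, which implies $h\ge24B$. Hence $D_k\ge B^{h+1}=B^hv_0\ge24Bv_0$.

On the event above, we obtain $v_0+v(S'\cap N_k)\le D_k/(8B)$, so product $j$ earns at least $8B$ times the share of $(k,j)$ from type $k$. In expectation, it earns at least $B$ times this share. Summing over the deep pairs completes the proof. □

We can now let each point forget the levels that are too costly to remember.

**Proposition 5** *There is a plan that offers a subset of $S^*$ and has credit at least $(1-13/B)z^*$.*

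*Proof.* We define distance bounds, check that they form a plan, and then compute its credit.

*Distance bounds.* For $0\le h\le t$, let $E_h$ consist of $0$, $n$ and the split points of all nodes of weight greater than $B^h$. Every point $i$ lies between points $e\le i\le e'$ of $E_h$ with $W_{e'}-W_e\le B^h$. If $i\in E_h$, take $e=e'=i$. Otherwise, $i$ is the split point of a node of weight at most $B^h$, and we take $(e,e']$ to be the highest node of weight at most $B^h$ that contains this node.

For $q=2,\dots,B^2+2$, let $I_{h,q}(x)$ be the smallest set of consecutive points containing all $e\in E_h$ with $|w_h(e)-w_h(x)|\le q-1$. The previous paragraph and the monotonicity of $w_h$ give
$$\{i:|W_i-W_x|\le(q-2)B^h\}\ \subseteq\ I_{h,q}(x)\ \subseteq\ \{i:|w_h(i)-w_h(x)|\le q-1\}.\tag{5}$$
In particular, $x\in I_{h,q}(x)$. If $x$ is central at level $h$, then also $I_{h,q}(x)\subseteq A_h(x)$.

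Say that $x$ *remembers* $h$ at level $\ell$ if $\ell^+\le h\le t$, point $x$ is central at level $h$, and $\Phi_{\ell^+}(x)-\Phi_h(x)\le K$. Define
$$f^\ell_x(i)=\min\{qB^h:\ x\text{ remembers }h\text{ at level }\ell,\ \ 2\le q\le B^2+2,\ \ i\in I_{h,q}(x)\}.$$
This function depends on $x$ only through $w_\ell(x)$, and it is identically infinite for $\ell=t+1$.

*These functions are profiles.* If nothing is remembered, there is nothing to check. Otherwise, let $\bar h$ be the largest remembered level. Since $\mu_g\ge1$, we have $\bar h\le\ell^++K$, so all finite values are in $\Omega_\ell$.

Each nonempty sublevel set of $f_x^\ell$ is a union of sets $I_{h,q}(x)$, all of which contain $x$. It therefore consists of consecutive points, and each of its ends lies in $E_h\cap A_h(x)$ for a remembered $h$. Such an end is $0$, $n$ or the split point of a node in
$$\mathcal U=\bigcup_{h=\ell^+}^{\bar h}\mathcal H_h(x).$$
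This set is closed under taking ancestors. A node of $\mathcal H_h(x)$ with $h<\bar h$ either is counted in $\mu_h(x)$ or belongs to $\mathcal H_{h+1}(x)$. Therefore,
$$|\mathcal U|\le|\mathcal H_{\bar h}(x)|+\Phi_{\ell^+}(x)-\Phi_{\bar h}(x)\le(B^3+2)L+K\le2K.$$

*The states form a plan.* At each level $\ell$, use the cells as states, with their labels and the profiles $f^\ell_x$. The parts of a cell are the cells one level below it, and (2) holds because labels consist of consecutive digits of $W_x$.

To check (3), we may assume that $f_x^{\ell-1}(i)$ is finite, and that the minimum is attained at $qB^h$. If $h\ge\ell$, then $x$ also remembers $h$ at level $\ell$, so $f^\ell_x(i)\le qB^h$. If $h=\ell-1$, then $i\in A_h(x)$, and (5) gives the second alternative in (3).

*Credit.* Offer each $j\in S^*$ for which point $j$ is central at level $\ell_j$. Since $W_j-W_{j-1}=v_j<B^{\ell_j+2}$, points $j-1$ and $j$ share a cell at this level. Their labels differ by at least $v_j/B^{\ell_j}-1$, so the product is admissible.

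Let $(k,j)$ be safe and not deep, and put $h=h_k$. Then $j$ is offered and remembers $h$ at level $\ell_j$. For $i\in\{a_k,b_k\}$, apply (5) with $q=\lceil|W_i-W_j|/B^h\rceil+2\le B^2+2$. This gives $f_j^{\ell_j}(i)\le|W_i-W_j|+3B^h$, and hence
$$v_0+f_j^{\ell_j}(a_k)+f_j^{\ell_j}(b_k)\le D_k+6B^h\le(1+6/B)D_k.$$
By the choice of $\theta$ and Proposition 4, these pairs have total share at least $(1-7/B)z^*$. The credit is at least $(1-7/B)z^*/(1+6/B)\ge(1-13/B)z^*$. □

## 5 Polynomial Time Approximation Scheme

The algorithm is as follows.

**Step 0.** List the states at levels $\ell_{\min},\dots,t+1$, and solve (4) in increasing order of level.

**Step 1.** Find the largest $R\le Bn^2$ such that $\Theta(\sigma,R)\le C$ for some root state $\sigma$.

**Step 2.** Trace the minimizers in (4) to recover a plan, and return the products that it offers.

The recovered plan need not be the one constructed in Section 4. The next lemma shows that the credit of every plan is nearly realized as revenue.

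**Lemma 6** *If a plan offers $S$ and has credit $\gamma$, then $\mathrm{Rev}(S)\ge(1-2/B)\gamma$.*

*Proof.* Let $\pi_\ell(x)$ be the label of $x$ in the state at level $\ell$ that contains it. Define
$$u_{t+1}(x)=\pi_{t+1}(x),\qquad u_{\ell-1}(x)=Bu_\ell(x)+(\pi_{\ell-1}(x)\bmod B),\qquad W_x=B^{\ell_{\min}}u_{\ell_{\min}}(x).$$
Then $\lfloor W_x/B^\ell\rfloor=u_\ell(x)$ at every level. For $x$ in the part $Q_d$ of a state at level $\ell$, condition (2) gives
$$u_{\ell-1}(x)-\pi_{\ell-1}(x)=B\big(u_\ell(x)-\pi_\ell(x)\big)+dB^3.$$
By induction, $u_\ell-\pi_\ell$ is constant on each state. So, for points $x$ and $i$ in one state at level $\ell$,
$$\big|\,W_i-W_x-(\pi_\ell(i)-\pi_\ell(x))B^\ell\,\big|\le B^\ell.\tag{6}$$

The positions are nondecreasing. Indeed, for $x<y$, consider the lowest level $\ell$ at which they share a state. We have $u_\ell(x)\le u_\ell(y)$, with strict inequality if $\ell>\ell_{\min}$. In both cases, $W_x\le W_y$.

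Using (3) and (6) inductively from the root, every profile in the plan satisfies $f_x(i)\ge|W_i-W_x|$. By admissibility and (6), every $j\in S$ satisfies $W_j-W_{j-1}\ge v_j-2B^{\ell_j}\ge(1-2/B)v_j$. Thus, for $j\in S\cap N_k$,
$$(1-2/B)\,v(S\cap N_k)\le W_{b_k}-W_{a_k}\le f_j(a_k)+f_j(b_k).$$
Comparing the denominators in (1) with those in the credits proves the lemma. □

**Theorem 7** *For interval consideration sets and any $\epsilon\in(0,1)$, the algorithm returns a feasible solution to problem (1) with expected revenue at least $(1-\epsilon)z^*$, in $n^{O(1/\epsilon^{11})}\log(2V_{\max}/V_{\min})$ operations.*

*Proof.* Step 1 ensures feasibility. The plan of Proposition 5 uses space at most $C$, and rounding its credits loses at most $n\Delta\le z^*/B$. Also, $Bn^2\Delta=nz_0\ge z^*$. The value found in Step 1 therefore satisfies $R\Delta\ge(1-14/B)z^*$. By Lemma 6, the returned assortment earns at least $(1-16/B)z^*\ge(1-\epsilon)z^*$.

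There are $O(\log(nV_{\max}/V_{\min}))$ levels. To evaluate (4) at a state, we first minimize over the successors separately for each part and each $R_d$. We then combine the at most $B$ parts and $n$ admissible products one at a time, as in the knapsack recursion. The running time follows from Lemma 2. □

## 6 Fully Polynomial Time Approximation Scheme for Nested Consideration Sets

In this section, $N_k=(0,k]$ for $k=1,\dots,n$. Put $\eta=1/\lceil35n/\epsilon\rceil$, $\Lambda_j=\sum_{k>j}\lambda_k$ and $D(S)=v_0+v(S)$. For $S\subseteq(0,j]$, the revenue from the first $j$ types is
$$\mathrm{Rev}_j(S)=\mathrm{Rev}(S)-\Lambda_j\,p(S)/D(S).\tag{7}$$
For any continuation $T\subseteq(j,n]$, we have
$$\mathrm{Rev}(S\cup T)=\mathrm{Rev}_j(S)+\sum_{k>j}\lambda_k\frac{p(S)+p(T\cap N_k)}{D(S)+v(T\cap N_k)}.\tag{8}$$
We store a set by a pointer to its predecessor, along with $c(S)$, $p(S)$, $D(S)$ and $\mathrm{Rev}(S)$. By (7) and (8), appending a product takes $O(1)$ operations.

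Each $D(S)$ lies in $[v_i,(n+1)v_i]$ for some $i\in\{0,\dots,n\}$ with $v_i\ge v_0$. Cover the union of these intervals by disjoint *ranges* $[d,2d)$, always starting at the smallest uncovered value. There are $O(n\log n)$ ranges, and each has $d\ge v_0$.

Within one range, a grid on the three quantities $\mathrm{Rev}_j(S)$, $p(S)$ and $D(S)$ would have order $\eta^{-3}$ points. However, (8) is a convex function of $\mathrm{Rev}_j(S)$, $\sqrt{p(S)}$ and $D(S)$. A set is thus dispensable if, in these coordinates, it is near the convex hull of sets that use no more space. The next lemma, proved in Appendix C, makes this precise.

**Lemma 8** *Let $\mathcal L$ be a list of feasible subsets of $(0,j]$ whose values $D(S)$ lie in one range. In $O(|\mathcal L|(\log|\mathcal L|+\log^3(1/\eta)))$ operations, we can find a sublist $\mathcal L'$ of size $O(\eta^{-2})$ with the following property. For every $S\in\mathcal L$ and feasible $T\subseteq(j,n]$, some $S'\in\mathcal L'$ satisfies $c(S')\le c(S)$ and $\mathrm{Rev}(S'\cup T)\ge\mathrm{Rev}(S\cup T)-32\eta z^*$.*

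To avoid scanning every list for every product, call a range $[d,2d)$ *low* for product $j$ if $2d\le\eta v_j$, *high* if $d>(v_0+v_j)/\eta$, and *middle* otherwise.

**Step 0.** Keep one list for each range. Initially, the empty set is the only listed set. Set $j=1$.

**Step 1.** Select every set in the middle lists and none in the high lists. In each nonempty low list, let $Z$ be the largest expected revenue of a set. For each $i=0,\dots,1/\eta$, select from this list a set of least space among those with $\mathrm{Rev}_{j-1}(S)\ge i\eta Z$, if there is one.

**Step 2.** For each selected $S$ with $c(S)+c_j\le C$, add $S\cup\{j\}$ to the list for its range. Apply Lemma 8 to each list that has grown.

**Step 3.** If $j<n$, increase $j$ by one and go to Step 1. Otherwise, return the listed set with the largest expected revenue.

**Theorem 9** *For nested consideration sets and any $\epsilon\in(0,1)$, the algorithm returns a feasible solution to problem (1) with expected revenue at least $(1-\epsilon)z^*$, in $O(n^3\log^4(n/\epsilon)/\epsilon^2)$ operations.*

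*Proof.* We claim that after iteration $j$, there are a listed $S$ and a set $T\subseteq(j,n]$ such that $S\cup T$ is feasible and earns at least $(1-35\eta j)z^*$. This holds for $j=0$, and the case $j=n$ is the revenue guarantee.

Take $S$ and $T$ for iteration $j-1$. If $j\notin T$, we keep them. If $j\in T$, there are three cases.

- If the range of $S$ is middle, then $S\cup\{j\}$ is generated and nothing is lost.
- If the range $[d,2d)$ of $S$ is high, delete $j$ from $T$. No other product loses revenue. Product $j$ earned at most $\Lambda_{j-1}p_j/d\le\eta\,\mathrm{Rev}(\{j\})\le\eta z^*$.
- If the range of $S$ is low, then every $X$ in its list has $D(X)\le\eta v_j\le\eta\,v(T\cap N_k)$ for $k\ge j$. Also, $\Lambda_{j-1}p(X)/v_j\le\eta\,\mathrm{Rev}(X)\le\eta z^*$. Hence (8) gives
$$(1-\eta)\,\mathrm{Rev}(T)\le\mathrm{Rev}(X\cup T)-\mathrm{Rev}_{j-1}(X)\le\mathrm{Rev}(T)+\eta z^*.$$
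Step 1 selects an $S'$ in this list with $c(S')\le c(S)$ and $\mathrm{Rev}_{j-1}(S')\ge\mathrm{Rev}_{j-1}(S)-\eta z^*$. Passing to $S'\cup\{j\}$ and $T\setminus\{j\}$ loses at most $3\eta z^*$.

Applying Lemma 8 loses at most another $32\eta z^*$, which proves the claim.

For the running time, we first implement the selection from low lists. Whenever a list changes, we sort it by space and build a balanced binary tree over it. Each tree node stores the planar convex hull of the points $(\mathrm{Rev}(S),p(S)/D(S))$ below it. This takes $O(\eta^{-2}\log^2(1/\eta))$ operations. By (7), each selection asks for the first point in a halfplane. A binary search on a hull decides whether a subtree contains such a point, so one descent answers the query in $O(\log^2(1/\eta))$ operations. Since $n\le1/\eta$, an iteration makes $O(\eta^{-2}\log(1/\eta))$ queries.

A middle range satisfies $\eta(v_0+v_j)/4\le d\le(v_0+v_j)/\eta$, so there are $O(\log(1/\eta))$ middle ranges. Thus, an iteration generates $O(\eta^{-2}\log(1/\eta))$ sets. Their values of $D$ lie between $v_0+v_j$ and $3(v_0+v_j)/\eta$, so only $O(\log(1/\eta))$ lists grow. By Lemma 8, an iteration takes $O(\eta^{-2}\log^4(1/\eta))$ operations. Multiplying by $n$ gives the stated bound. □

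## 7 Conclusions and Future Research

With common preference weights and one space constraint, nested consideration sets admit a strongly polynomial FPTAS. Interval consideration sets admit a PTAS, but no FPTAS unless P = NP.

We have not optimized the exponent in Theorem 7, and we do not know whether the exponent of $n$ can be made independent of $\epsilon$. Another question concerns intervals with no purchase weights that vary by type. Proposition 4 does not extend directly to that case, since removing competing products does little for the sales to a type whose no purchase weight is large.

## References

Agarwal, P. K., Har-Peled, S. and Varadarajan, K. R. (2004), 'Approximating extent measures of points', *J. ACM* **51**(4), 606–635.

Ahmadzadeh, H. and Alimi, M. (2026), An EPTAS for Max-Cut on interval graphs, arXiv:2611.16076.

Akchen, Y.-C., Çakıroğlu, K., Caro, F. and Feldman, J. (2026), Do you have my size in stock? Assortment and inventory optimization under the consider-fit-then-choose choice model, arXiv:2608.15172.

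Aouad, A., Farias, V. and Levi, R. (2021), 'Assortment optimization under consider-then-choose choice models', *Management Sci.* **67**(6), 3368–3386.

Aouad, A., Farias, V., Levi, R. and Segev, D. (2018), 'The approximability of assortment optimization under ranking preferences', *Oper. Res.* **66**(6), 1661–1669.

Aouad, A., Levi, R. and Segev, D. (2019), 'Approximation algorithms for dynamic assortment optimization models', *Math. Oper. Res.* **44**(2), 487–511.

Aouad, A. and Segev, D. (2021), 'Display optimization for vertically differentiated locations under multinomial logit preferences', *Management Sci.* **67**(6), 3519–3550.

Arora, S. (1998), 'Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems', *J. ACM* **45**(5), 753–782.

Bansal, N., Chakrabarti, A., Epstein, A. and Schieber, B. (2006), A quasi-PTAS for unsplittable flow on line graphs, *in* 'Proceedings of STOC', pp. 721–729.

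Bentley, J. L. and Saxe, J. B. (1980), 'Decomposable searching problems I: Static-to-dynamic transformation', *J. Algorithms* **1**(4), 301–358.

Chekuri, C. and Khanna, S. (2005), 'A polynomial time approximation scheme for the multiple knapsack problem', *SIAM J. Comput.* **35**(3), 713–728.

DeHaan, I. and Lee, E. (2026), A PTAS for constraint satisfaction problems on interval graphs and bounded rank-width graphs, arXiv:2611.16966.

Désir, A., Goyal, V. and Zhang, J. (2022), 'Capacitated assortment optimization: Hardness and approximation', *Oper. Res.* **70**(2), 893–904.

Dobkin, D. P. and Kirkpatrick, D. G. (1990), Determining the separation of preprocessed polyhedra: A unified approach, *in* 'Proceedings of ICALP', pp. 400–413.

Dudley, R. M. (1974), 'Metric entropy of some classes of sets with differentiable boundaries', *J. Approx. Theory* **10**(3), 227–236.

Feldman, J. and Topaloglu, H. (2018), 'Capacitated assortment optimization under the multinomial logit model with nested consideration sets', *Oper. Res.* **66**(2), 380–391.

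Garey, M. and Johnson, D. (1979), *Computers and Intractability*, W. H. Freeman, New York.

Grötschel, M., Lovász, L. and Schrijver, A. (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.

Ibarra, O. H. and Kim, C. E. (1975), 'Fast approximation algorithms for the knapsack and sum of subset problems', *J. ACM* **22**(4), 463–468.

Preparata, F. P. and Hong, S. J. (1977), 'Convex hulls of finite sets of points in two and three dimensions', *Comm. ACM* **20**(2), 87–93.

Talluri, K. and van Ryzin, G. (2004), 'Revenue management under a general discrete choice model of consumer behavior', *Management Sci.* **50**(1), 15–33.

## A Appendix: Proof of Theorem 1

Deciding whether a connected graph is 3-colorable is NP-complete (Garey and Johnson 1979). Given such a graph with at least one edge, take a closed walk $u_0,\dots,u_H$ that traverses each edge twice. Let $v_0=1$. For each $s=1,\dots,H$, create products $2s-1$ and $2s$, with revenue 1 and weights 1 and 3, respectively.

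For each $s<s'$ with $u_s=u_{s'}$, create a *target type* $k$ with $N_k=(2s,2s']$, $\lambda_k=1$ and target $\tau_k=2(s'-s)$. We leave the arrival probabilities unnormalized, which does not affect approximation ratios. Below, $k$ ranges over the target types.

We claim that the graph is 3-colorable if and only if some $S$ meets all targets, meaning that $v(S\cap N_k)=\tau_k$ for all $k$. Put $y_s=v(S\cap(0,2s])-2s$. All targets are met exactly when $y_s$ depends only on the vertex $u_s$. Since $y_s-y_{s-1}\in\{-2,-1,1,2\}$, the values $y_s\bmod3$ then form a proper coloring. Conversely, given a proper coloring $\chi$ with values in $\{0,1,2\}$, offer the subset of $\{2s-1,2s\}$ of weight $2+\chi(u_s)-\chi(u_{s-1})\in\{0,1,3,4\}$ for each $s$. Then $y_s=\chi(u_s)-\chi(u_0)$, which proves the claim.

Next, we make the revenue penalize missed targets. Let $\Gamma\ge1$ be the number of target types, and put $U=4H+1$ and $M=2\Gamma U^5$. We add the following to the instance.

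- For each $j\le2H$, add a type that considers only $j$. Its arrival weight is $(1+v_j)\alpha_j$, where $\alpha_j=\Gamma-\sum_{k:j\in N_k}(1+\tau_k)^{-2}\ge0$. It contributes $\alpha_jv_j$ when $j$ is offered.
- Add product $2H+1$, with revenue 2 and weight $M-1$.
- Add a type that considers all products, with arrival weight $\lambda_*=\Gamma M^2/(M-2)$.

Product $2H+1$ affects only the last type and always raises its revenue, so we assume that it is offered. Write $V=v(S\cap(0,2H])$ and $V_k=v(S\cap N_k)$. A target type and the last type contribute, respectively,
$$\frac{V_k}{1+V_k}=\frac{\tau_k^2+V_k}{(1+\tau_k)^2}-\frac{(V_k-\tau_k)^2}{(1+V_k)(1+\tau_k)^2},$$
$$\lambda_*\frac{V+2M-2}{M+V}=\lambda_*+\Gamma M-\Gamma V+\frac{\Gamma V^2}{M+V}.$$
By the choice of $\alpha_j$, the linear terms cancel when we sum over all types. With $\kappa=\lambda_*+\Gamma M+\sum_k\tau_k^2/(1+\tau_k)^2$, we obtain
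$$\mathrm{Rev}(S)=\kappa-\sum_k\frac{(V_k-\tau_k)^2}{(1+V_k)(1+\tau_k)^2}+\frac{\Gamma V^2}{M+V}.$$

The last term lies between $0$ and $1/(2U^3)$, whereas a missed target costs at least $1/U^3$. Thus, $z^*\ge\kappa$ if the graph is 3-colorable, and $z^*\le\kappa-1/(2U^3)$ otherwise. The instance has polynomial encoding length, and $\kappa$ is polynomially bounded in $H$. An FPTAS with $\epsilon=1/(4\kappa U^3)$ would therefore distinguish the two cases in polynomial time. □

## B Appendix: Proof of Lemma 2

A nonempty set of nodes that is closed under taking ancestors is described by traversing it from the root and recording which children of each node are present. This takes two bits per node, so there are $2^{O(K)}$ choices for $\mathcal U$.

Given $\mathcal U$, a profile is determined by the ends of its sublevel sets. As $\omega$ increases through $\Omega_\ell$, the left ends of the nonempty sublevel sets form a monotone sequence, and so do the right ends. Each sequence has length at most $|\Omega_\ell|=O(B^2K)$ and takes values among at most $2K+2$ points. There are at most $2^{a+b}$ nondecreasing sequences of length $a$ over $b$ values. Hence the number of profiles is $2^{O(B^2K)}=n^{O(B^8)}$.

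There are $n^{O(B^3)}$ choices of $Q$ and $\pi$, and a state has at most $B^3$ distinct profiles. This gives $n^{O(B^{11})}$ states, which we list by enumerating the descriptions above. □

## C Appendix: Proof of Lemma 8

We use two standard results.

1. A set of up to $s$ points in $\mathbb R^3$ can be maintained under insertions, with $O(\log^2s)$ amortized operations per insertion, so that a point maximizing a given linear function is found in $O(\log^2s)$ operations. This is the transformation of Bentley and Saxe (1980), applied to a static structure with $O(s\log s)$ preprocessing time and $O(\log s)$ query time (Preparata and Hong 1977, Dobkin and Kirkpatrick 1990).
2. The ellipsoid method maximizes a concave, $O(1)$-Lipschitz function over the unit ball in $\mathbb R^3$ within additive error $\eta$ in $O(\log(1/\eta))$ iterations. Each iteration evaluates the function and a supergradient at most once, and $O(\log(1/\eta))$ bits of precision suffice (see Grötschel et al. 1988).

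**Construction.** Let $[d,2d)$ be the range, and let $Z=\max\{z_0,\max_{S\in\mathcal L}\mathrm{Rev}(S)\}$, so that $0<Z\le z^*$. By (7), the point
$$y(S)=\left(\frac{\mathrm{Rev}_j(S)}{Z},\ \sqrt{\frac{\Lambda_j\,p(S)}{2dZ}},\ \frac{D(S)}{2d}\right)$$
lies in $Y=[0,1]^2\times[1/2,1]$. By bisection, compute a rational point $q(S)\in Y$ within Euclidean distance $\eta$ of $y(S)$.

Scan the sets in nondecreasing order of space, keeping the first one. For each later set, with point $q$, the distance from $q$ to the convex hull of the points $q'$ kept so far equals
$$\max_{\|e\|\le1}\Big\{\langle e,q\rangle-\max_{q'}\langle e,q'\rangle\Big\}.$$
One query to the structure in the first result gives the value and a supergradient of this concave function. Using the second result, compute a lower estimate of the distance with error at most $\eta$, and keep the set if the estimate exceeds $\eta$. A kept point is then more than $\eta$ from the hull of the earlier kept points, while a discarded point is within $2\eta$ of this hull.

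**Size and Running Time.** For each kept $q$, there is a unit vector $e$ with $\langle e,q-q'\rangle\ge\eta$ for all earlier kept $q'$. Associate with $q$ the cap
$$\{\xi:\ \|\xi-q\|\le1,\ \ \langle e,\xi-q\rangle>1-\eta\}.$$
Every $\xi$ in this cap has $\langle e,\xi-q'\rangle>1$, so it lies outside the unit ball around each earlier $q'$. The caps are therefore disjoint. Each has volume $\pi\eta^2(1-\eta/3)\ge\eta^2$ and lies in $[-1,2]^3$. Hence at most $27/\eta^2$ sets are kept. After sorting, each set takes $O(\log^3(1/\eta))$ amortized operations.

**Revenue.** Fix a feasible $T\subseteq(j,n]$ and define on $Y$ the function
$$F(y)=Zy_1+\sum_{k>j:\ \lambda_k>0}\lambda_k\,\frac{2dZy_2^2/\Lambda_j+p(T\cap N_k)}{2dy_3+v(T\cap N_k)}.$$
By (8), $F(y(S))=\mathrm{Rev}(S\cup T)$. Since $a^2/b$ and $1/b$ are convex in $(a,b)$ for $b>0$, the function $F$ is convex.

On $Y$, we have $2dy_3\ge d\ge v_0$, so the sum in $F$ is at most $2Z+\mathrm{Rev}(T)\le3z^*$. The absolute value of $\partial F/\partial y_3$ is at most this sum divided by $y_3$, and hence at most $6z^*$. The other two partial derivatives are at most $z^*$ and $4z^*$ in absolute value. Thus, $F$ is $8z^*$-Lipschitz on $Y$.

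If $S$ is kept, take $S'=S$. Otherwise, $y(S)$ is within $4\eta$ of a convex combination $\bar y$ of the points $y(S')$ of kept sets with $c(S')\le c(S)$. By convexity, one of these sets satisfies
$$\mathrm{Rev}(S'\cup T)\ge F(\bar y)\ge\mathrm{Rev}(S\cup T)-32\eta z^*.\qquad\square$$
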